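# One Iteration of the Difference of Convex Algorithm Trains Boltzmann Machines Globally at Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood training of a Boltzmann machine is a difference of convex functions (DC) program. Nitanda and Suzuki proved that a stochastic proximal DC algorithm, which contains EM, approaches a stationary point of it. We show that, after a random initialization, the *first iteration* already reaches a *global* optimum to any prescribed accuracy. For $N$ data points in dimension $D$, it suffices that $\tilde O(ND^3)$ hidden units start with Gaussian weights of polynomially large scale. This width is optimal in $N$ among all training methods. One draw of the weights works for all data sets at once, and the rest of the machine may have any architecture. Gaussian weights of any fixed scale also work, at width nearly quadratic in $N$. The result extends to deep machines in which only the top layer is wide, with no pre-training. For restricted machines at large scale, the iteration can be carried out in polynomial time without sampling from the model.

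## 1 Introduction

Algorithms for nonconvex problems are usually proved to find stationary points, although their users want minimizers. It is natural to ask when the structure of a problem closes this gap. We study the question for *DC programming*,

$$\underset{\theta\in\mathbb R^d}{\text{minimize}}\quad f(\theta)=g(\theta)-h(\theta),\tag{1}$$

with $g$ and $h$ convex. A DC algorithm repeatedly replaces $h$ by its tangent and solves the convex problem that results.

Nitanda and Suzuki [1] introduced the stochastic proximal DC algorithm (SPD) and bounded the work it needs to make $\nabla f$ small. They showed that on Boltzmann machines (BMs) it includes the EM algorithm. In their experiments it trained restricted and deep Boltzmann machines (RBMs and DBMs) well without the pre-training of [2]. Stationarity alone gives no guarantee on the likelihood. For example, the zero parameter is stationary for an RBM whenever the data coordinates are balanced, and RBM likelihoods can have local optima of different values [3].

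In this paper we prove that, once a BM has enough randomly initialized hidden units, solving the first convex subproblem solves (1) globally. Table 1 lists the results. We assume no separation of the data and no generating model. We also never need the parameters to stay near their initial values. In particular, one can take any BM at any parameter, such as a poor local optimum, append $\tilde O(ND^3)$ random hidden units, and reach a global optimum with one EM step.

**Table 1.** Sufficient conditions for fitting $N$ points in $\{\pm1\}^D$ to total variation $\epsilon$. Here $b$ bounds the other inputs of the random units, and $\tilde O$ hides logarithms. A machine that can fit all data sets needs $\Omega(N)$ parameters (Theorem 3).

| | General case | Fixed scale ($b=0$) | Fixed depth, wide top layer |
|---|---|---|---|
| Outer iterations | 1 | 1 | 1 |
| Width | $\tilde O(ND^3)$ | $(N^2D^4)^{1+o(1)}/\epsilon^2$ | top $\tilde O(ND^3)$, others $\tilde O(D)$ |
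| Initial scale | $\tilde O((1+b)\sqrt{ND}/\epsilon)$ | any constant | polynomial |

### Related Works

Later stochastic DC methods [4, 5] weaken the assumptions of [1] or improve its rates, and their guarantees concern critical points. A DC method for RBMs was also proposed in [6]. The description of BM learning as alternating projection goes back to [7, 8].

An RBM with $N+1$ hand-set hidden units can approximate any distribution on $N$ points [9], so our question concerns the training algorithm and not representation. Global convergence for energy-based models is argued in an infinite-width limit in [10]. RBM training is characterized in [11] in a high-dimensional limit with a bounded number of hidden units. Khoo and Pan [12] analyze one gradient step of a wide RBM for variational inference, under an algebraic condition on the target. The algorithms of [13, 14] learn from data generated by structured RBMs and do not optimize (1). We know of no published global guarantee for EM or a DC algorithm on BMs with hidden units and arbitrary data.

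For supervised networks, there are global guarantees in the kernel regime [15] and convex formulations obtained by fixing activation patterns [16]. Those losses involve $N$ inputs, whereas the partition function involves all $2^D$.

Our proof treats the E-step as a random sketch and the M-step as nonnegative sparse recovery, in the spirit of [17, 18]. The difference is that the sketch supplies only *inequalities*. The main new tool is a lower bound on the negative part of a random measurement (Lemma 2). We pass to finitely many units by the sampling argument of Haviv and Regev [19], which builds on Maurey's method and work of Bourgain. Theorem 2 uses a proximal form of Csiszár's Pythagorean inequality [20], and Theorem 4 uses Gross's golfing scheme [21].

## 2 DC Algorithm for Boltzmann Machines

A BM is a graph on visible units $v\in\{\pm1\}^D$, $D\ge2$, and hidden units $u$ with values $\pm1$. The coding by $\{0,1\}$ gives the same models. Let $T(v,u)\in\{\pm1\}^d$ list all units and the products along all edges. The model is $p_\theta\propto e^{\langle\theta,T\rangle}$, and a bar denotes the marginal on $v$.

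For a data distribution $P$, the negative log-likelihood has the form (1) with

$$g(\theta)=\log\sum_{v,u}e^{\langle\theta,T(v,u)\rangle},\qquad h(\theta)=\mathbb E_{v\sim P}\log\sum_u e^{\langle\theta,T(v,u)\rangle}.$$

It equals the entropy of $P$ plus $\mathrm{KL}(P\|\bar p_\theta)$.

Given $\theta_0$, put $Q(v,u)=P(v)p_{\theta_0}(u\mid v)$. Then $\nabla h(\theta_0)=\mathbb E_QT$ and $\nabla g(\theta)=\mathbb E_{p_\theta}T$. The first subproblem of SPD, with the exact gradient of $h$, is to minimize

$$\Phi_\mu(\theta)=g(\theta)-\langle\nabla h(\theta_0),\theta\rangle+\frac\mu2\|\theta-\theta_0\|_2^2.\tag{2}$$

Up to a constant, $\Phi_0(\theta)=\mathrm{KL}(Q\|p_\theta)$, so $\mu=0$ gives the M-step of EM.

The infimum of $\Phi_0$ need not be attained. We call $\theta$ an *$\eta$-step* if $\|\nabla g(\theta)-\nabla h(\theta_0)\|_2\le\eta$. We call it a *$\delta$-minimizer* if $\Phi_\mu(\theta)\le\inf\Phi_\mu+\delta$. Both exist for every positive tolerance.

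## 3 One-Step DC Algorithm

Write $n=D+1$ and $x_v=(v,1)\in\mathbb R^n$.

**Assumption 1.** The hidden units $u_1,\dots,u_m$ are joined to every visible unit. In a base parameter $\theta'$, the bias and edge weights of each of these units have absolute values summing to at most $b$.

Nothing is required of the other units and edges. Freshly appended units have $b=0$.

> **Algorithm 1** (One-step DC algorithm)
>
> **Input:** base parameter $\theta'$, scale $s>0$.
>
> 1. Draw $w_1,\dots,w_m\sim\mathcal N(0,I_n)$ independently.
> 2. Form $\theta_0$ from $\theta'$ by adding $sw_j$ to the visible weights and bias of $u_j$, for each $j\le m$.
> 3. Return an approximate solution of (2).

To see why this can work, let $s$ be large. Under $Q$ we then have $u_j\approx\operatorname{sign}(w_j\cdot x_v)$. A solution $\pi$ of the M-step has the same moments as $Q$, so

$$\mathbb E_\pi|w_j\cdot x_v|\ \ge\ \mathbb E_\pi[u_j\,w_j\cdot x_v]\ =\ \mathbb E_Q[u_j\,w_j\cdot x_v]\ \approx\ \mathbb E_P|w_j\cdot x_v|.$$

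All the $x_v$ have the same length, so the two ends have the same average over $w_j$. We show that $\tilde O(ND^3)$ of these inequalities force $\bar\pi\approx P$.

## 4 Analysis

All proofs are in the supplement. The letter $C$ denotes sufficiently large absolute constants. For an integer $N\ge1$, a scale $s\in(0,\infty]$ and a fixed large constant $C_0$, set

$$t=C_0\Big(\sqrt{\log(Nn)}+\frac1s\Big),\qquad \Gamma=t^{10}e^{\pi t/s},\qquad \kappa=\frac{e^{-\pi t/(2s)}}{192\,t^2\sqrt{Nn}}.$$

Thus $\Gamma=O(\log^5(ND))$ for $s\ge\sqrt{\log(Nn)}$, and $\Gamma=(ND)^{o(1)}$ for every fixed $s$.

Let $\rho=\max_j\|w_j\|_2$. Let $\sigma_N(P)$ be the mass of $P$ outside its $N$ heaviest points. It is zero for a data set of size $N$.

### 4.1 General Case

Put $\psi(y)=y\tanh(sy)$, read as $|y|$ when $s=\infty$. For a vector $r$ indexed by $\{\pm1\}^D$, define

$$X_r(w)=\sum_v r(v)\,\psi(w\cdot x_v).$$

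**Definition 1.** The vector $r$ is *admissible* if $\sum_v r(v)=0$ and $\|r\|_1\le4\sqrt N\|r\|_2$.

**Proposition 1.** *Let $m\ge C\Gamma ND^3$. With probability at least $1-2e^{-2n}$, every admissible $r$ satisfies*

$$\frac1m\sum_{j=1}^m\Big(-X_r(w_j)-\frac{\kappa}{16}\|r\|_1\Big)_+^2\ \ge\ \frac{\kappa^2\|r\|_1^2}{10^4\,t^2}.$$

This lets us pass from matching moments to matching distributions.

**Proposition 2.** *Assume the event of Proposition 1, with $s<\infty$. Let $Q$ and $\pi$ be laws of $v,u_1,\dots,u_m$ and possibly further variables. Suppose that, for each $j$,*

- *the conditional mean of $u_j$ under $Q$, given all other variables, is $\tanh(s\,w_j\cdot x_v+\beta_j)$ with $|\beta_j|\le b$;*
- *$\|\mathbb E_\pi[u_jx_v]-\mathbb E_Q[u_jx_v]\|_2\le\eta$.*

*Then*

$$\mathrm{TV}(\bar\pi,\bar Q)\le\max\Big\{2\sigma_N(\bar Q),\ C\Gamma\sqrt{ND}\Big(\frac{1+b}{s}+\rho\eta\Big)\Big\}.$$

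Taking $\pi=p_\theta$ gives our main theorem.

**Theorem 1.** *Let $m\ge C\Gamma ND^3$. With probability at least $1-e^{-D}$ over $w_1,\dots,w_m$, the following holds simultaneously for every machine and base parameter satisfying Assumption 1, every distribution $P$, and every $\eta$-step $\theta$:*

$$\mathrm{TV}(\bar p_\theta,P)\le\max\Big\{2\sigma_N(P),\ C\Gamma\sqrt{ND}\Big(\frac{1+b}{s}+\rho\eta\Big)\Big\}.$$

The best approximation of $P$ by a distribution on $N$ points has error $\sigma_N(P)$. For large $s$ and small $\eta$, one step is therefore within a factor two of it, however large the support of $P$ is.

**Corollary 1.** *Let $\epsilon>0$ and*

$$m\ge CND^3\log^5(ND),\qquad s\ge C(1+b)\sqrt{ND}\,\log^5(ND)\max\{N,1/\epsilon\}.$$

*With probability at least $1-e^{-D}$, for every data set of $N$ points and every $\eta$-step $\theta$ with $\eta\le1/(s\rho)$,*

$$f(\theta)-\inf f\ \le\ \mathrm{KL}(P\|\bar p_\theta)\ \le\ \epsilon.$$

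The width does not depend on $\epsilon$. Later iterations preserve the conclusion as long as they do not increase their subproblem objectives.

### 4.2 Fixed Scale

Theorem 1 uses only that the M-step matches moments. The M-step also maximizes entropy, and this allows extra width to replace a large scale.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\theta'$ is independent of the $w_j$, and that $\theta'$ vanishes on all parameters involving a visible unit. Let $s>0$ and $m\ge C\Gamma ND^3$. With probability at least $1-e^{-D}$, for every $P$, every $0\le\mu\le(s\rho)^{-2}$ and every $\delta$-minimizer $\theta$,*

$$\mathrm{TV}(\bar p_\theta,P)\le\max\Big\{2\sigma_N(P),\ \frac{C\Gamma}{s}\Big(\frac{ND^2}{\sqrt m}+b\sqrt{ND}\Big)\Big\}+\sqrt{\delta/2}.$$

The case $\theta'=0$ covers an RBM whose weights and hidden biases are i.i.d. $\mathcal N(0,s^2)$.

### 4.3 Lower Bound

**Theorem 3.** *Let $N\le2^{D/2}$. If a BM approximates the uniform distribution on every $N$-point set to total variation less than $1/16$, then it has $d\ge N/24$ parameters.*

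An RBM has $d=mn+D$. The width in Corollary 1 is therefore optimal up to a factor polynomial in $D$ and $\log N$, whatever the training method.

### 4.4 Total Complexity

We first count the work of the inner solver when unbiased stochastic gradients are available, as assumed in [1].

**Proposition 3.** *Suppose that we can sample from $Q$ and from each $p_\theta$. With a suitable $\mu>0$ and stochastic gradient descent (SGD) as inner solver, one iteration of SPD returns an $\eta$-step with probability at least $1-\zeta$. It uses $\mathrm{poly}(d,\|\theta_0\|_1,1/\eta,1/\zeta)$ samples.*

Sampling from a general BM is intractable. For RBMs at large scale, a dedicated inner solver avoids it.

**Theorem 4.** *Consider an RBM with $\theta'=0$ and a fixed data set of $N$ points. Let $\delta,\zeta\in(0,1/2)$, and suppose that*

$$m\ge CND^3\log^6(Nm/\zeta),\qquad s\ge C(Nm/\zeta)^2\log(1/\delta).$$

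*With probability at least $1-\zeta-e^{-D}$, a parameter $\theta$ with $\mathrm{KL}(Q\|p_\theta)\le\delta$ can be computed in $\mathrm{poly}(m,\log(1/\zeta))$ real operations, without sampling from any BM. This $\theta$ is a $\delta$-minimizer of $\Phi_0$ and satisfies $f(\theta)\le\inf f+\delta$.*

## 5 Deep Boltzmann Machines

Theorem 1 covers a DBM whose first hidden layer is wide, but that layer could fit the data alone. We now consider machines in which the deepest layer is needed.

Let the layers be $u^0=v,u^1,\dots,u^L$, with widths $m_0=D,m_1,\dots,m_L$ and $U$ units in total. Consecutive layers are completely joined. Initialize the weights between layers $\ell-1$ and $\ell$ independently from $\mathcal N(0,s_\ell^2)$, where $s_\ell=B^{L+1-\ell}$. Draw the top biases from $\mathcal N(0,s_L^2)$ and set the other biases to zero.

**Theorem 5.** *Fix a data set of $N$ points and $\epsilon,\zeta\in(0,1/2)$. Suppose that*

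$$m_\ell\ge Cm_{\ell-1}\log(NLm_{\ell-1}/\zeta)\quad(1\le\ell<L),\qquad m_L\ge CNm_{L-1}^3\log^5(Nm_{L-1}),$$

*and that $B\ge(NU/\zeta)^{CL}/\epsilon$. With probability at least $1-\zeta-e^{-D}$, every $(1/B)$-step $\theta$ satisfies $\mathrm{TV}(\bar p_\theta,P)\le\epsilon$.*

At fixed depth, the layers below the top need only $\tilde O(D^2)$ parameters. By Theorem 3 they cannot fit all data sets once $N$ is larger than this. The fit then depends on the top layer, which reaches the data only through all the intermediate layers. One joint convex step, with no pre-training, achieves it.

## 6 Conclusion

With enough random hidden units, the nonconvex likelihood of a BM is globally optimized by the first convex subproblem of the DC algorithm. The required number of units is nearly linear in the number of data points, which is optimal.

These results concern the training objective, and they make no claim about held-out likelihood. Linear width is proved only for large initial weights, and generic inner solvers still need model samples. It remains open whether several iterations achieve linear width at constant scale, and what the best power of $D$ is.

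---

# Supplement

## A Proof of Proposition 1

Let $w\sim\mathcal N(0,I_n)$. We have $\log(Nn)\le t^2/C_0^2$, $t/s\le t^2/C_0$ and $t\ge C_0$. So we can fix $C_0$ large enough that

$$e^{-t^2/8}\le\big(\kappa/(tn)\big)^{10}.\tag{3}$$

Put $\epsilon_0=6ne^{-t^2/8}$.

**Lemma 1.** *Fix $v$ and condition on $y=w\cdot x_v$. Let $\omega$ consist of the first $D$ coordinates of $tw$, reduced modulo $2\pi$. Its density with respect to the uniform law on the torus lies in $[1-\epsilon_0,1+\epsilon_0]$.*

*Proof.* Write $x=x_v$. The conditional covariance of $w$ is $I-xx^\top/n$. Extend $k\in\mathbb Z^D$ by $k_n=0$ and put $\bar k=k\cdot x/n$. The $k$-th Fourier coefficient of the law of $\omega$ has modulus

$$\exp\Big(-\frac{t^2}2\sum_{l=1}^n(k_lx_l-\bar k)^2\Big).$$

Let $k^\circ$ be an integer nearest to $\bar k$, and put $k'_l=k_lx_l-k^\circ$. Then $|k'_l|\le2|k_lx_l-\bar k|$. The map $k\mapsto k'\in\mathbb Z^n$ sends $0$ to $0$, and it is injective because $k'_n=-k^\circ$. The moduli with $k\ne0$ therefore sum to at most

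$$\Big(\sum_{a\in\mathbb Z}e^{-t^2a^2/8}\Big)^n-1\le(1+3e^{-t^2/8})^n-1\le\epsilon_0.\qquad\square$$

For any real vector $r$, define the test function

$$a_r(w)=|Y|+\operatorname{Re}Y\ \ge0,\qquad Y=\sum_{v'}r(v')e^{it\,w\cdot x_{v'}}.$$

With $y=w\cdot x_v$, we have $Y=e^{ity}\sum_{v'}r(v')e^{i\omega\cdot(v'-v)}$. Fix $y$ and average over uniform $\omega$. Then $|Y|$ has a mean $c_r$ that depends on neither $v$ nor $y$. Also $\operatorname{Re}Y$ has mean $r(v)\cos ty$, and $|Y|^2$ has mean $\|r\|_2^2$. Since $a_r\le2|Y|\le2\|r\|_1$, Lemma 1 gives

$$\big|\mathbb E[a_r\mid y]-c_r-r(v)\cos ty\big|\le2\epsilon_0\|r\|_1,\qquad \mathbb E[a_r^2\mid y]\le8\|r\|_2^2.\tag{4}$$

**Lemma 2.** *Let $y\sim\mathcal N(0,n)$, $A=-\mathbb E[\psi(y)\cos ty]$ and $A_0=24\sqrt N\kappa$. Then $A\ge\frac34A_0$, and every admissible $r$ satisfies*

$$\mathbb E\,(X_r(w))_-^2\ \ge\ \kappa^2\|r\|_1^2.$$

*Proof.* Start from the classical formula

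$$\tanh(sy)=\frac1s\int_0^\infty\frac{\sin\xi y}{\sinh(\pi\xi/2s)}\,d\xi.$$

Multiplying by $y$ and integrating by parts gives

$$\psi(y)=\int_0^\infty(1-\cos\xi y)\,\nu(\xi)\,d\xi,\qquad \nu(\xi)=\frac{\pi}{2s^2}\frac{\cosh(\pi\xi/2s)}{\sinh^2(\pi\xi/2s)}\ge\frac{2e^{-\pi\xi/2s}}{\pi\xi^2}.$$

The inequality uses $\sinh z\le z\cosh z$. For $s=\infty$, the representation holds with $\nu(\xi)=2/(\pi\xi^2)$.

A direct computation shows that

$$\mathbb E[(1-\cos\xi y)\cos ty]=e^{-nt^2/2}\big(1-e^{-n\xi^2/2}\big)-\tfrac12e^{-n(t-\xi)^2/2}\big(1-e^{-nt\xi}\big)^2.$$

Integrate this against $\nu$. The first term gives $e^{-nt^2/2}\mathbb E\psi(y)\le\sqrt n\,e^{-nt^2/2}$. The subtracted term is nonnegative, and the interval $[t-n^{-1/2},t]$ alone contributes at least $e^{-\pi t/2s}/(8t^2\sqrt n)=A_0$. By (3), $A\ge\frac34A_0$.

Now let $r$ be admissible. Apply (4) to each term of $X_r$. The contributions of $c_r$ cancel because $\sum_vr(v)=0$. Hence

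$$\mathbb E[a_rX_r]\le-A\|r\|_2^2+2\epsilon_0\sqrt n\,\|r\|_1^2\le-\tfrac12A_0\|r\|_2^2,$$

where we used $\|r\|_1^2\le16N\|r\|_2^2$ and (3). Since $a_r\ge0$, Cauchy–Schwarz and (4) give

$$\tfrac12A_0\|r\|_2^2\le\mathbb E[a_r(X_r)_-]\le3\|r\|_2\big(\mathbb E(X_r)_-^2\big)^{1/2}.$$

Finally, $A_0\|r\|_2/6\ge\kappa\|r\|_1$. $\square$

*Proof of Proposition 1.* Normalize $\|r\|_1=1$. Let $\mathbb P$ be the Gaussian law and $\mathbb P_m$ the empirical law of the $w_j$. The hypothesis on $m$ gives $m\ge Ct^6n^2/\kappa^2$.

*Step 1: truncation.* Let $M=t\sqrt n$ and $\bar\psi=\min(\psi,M)$. Define $\bar X_r$ as $X_r$ with $\bar\psi$ in place of $\psi$. Put $\chi(y)=(|y|-M)_+^2/(4n)$. By Jensen's inequality,

$$(X_r-\bar X_r)^2\le4n\sum_v|r(v)|\,\chi(w\cdot x_v).$$

For $y\sim\mathcal N(0,n)$,

$$\mathbb Ee^{\chi(y)}\le1+\mathbb E\big[e^{y^2/4n}\mathbf 1_{|y|>M}\big]\le1+2e^{-t^2/4}.$$

By Markov's inequality and a union bound, with probability at least $1-e^{-2n}$ we have $\sum_j\chi(w_j\cdot x_v)\le2me^{-t^2/4}+3n$ for all $v$. On this event, under both $\mathbb P$ and $\mathbb P_m$,

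$$\|X_r-\bar X_r\|_{L^2}\le\big(8ne^{-t^2/4}+12n^2/m\big)^{1/2}\le\kappa/(100t).\tag{5}$$

*Step 2: choice of a level.* Consider the levels $\tau=2^l\kappa/4\le M$ for $l=0,1,\dots$. By (3) there are at most $t^2$ of them. Lemma 2 and (5) give

$$\kappa^2/4\le\mathbb E(\bar X_r)_-^2\le\kappa^2/16+\sum_\tau4\tau^2\,\mathbb P(\bar X_r\le-\tau).$$

So some level satisfies $\mathbb P(\bar X_r\le-\tau)\ge p_\tau:=\kappa^2/(32t^2\tau^2)$.

*Step 3: a finite class.* Let $k_\tau=\lceil32M^2t^2/\tau^2\rceil$. Let $\mathcal C_\tau$ consist of all averages of $k_\tau$ functions of the form $\pm\bar\psi(w\cdot x_v)$. Then $|\mathcal C_\tau|\le2^{nk_\tau}$.

If $Z\in\mathcal C_\tau$ has $\mathbb P(Z\le-3\tau/4)\ge7p_\tau/8$, Chernoff's bound gives

$$\mathbb P_m(Z\le-3\tau/4)\ge7p_\tau/16\tag{6}$$

except with probability $e^{-mp_\tau/10}$. Our bound on $m$ gives $mp_\tau/10\ge4nk_\tau$, and $k_\tau\ge t^2$. Hence (6) holds for all levels and all such $Z$ with probability at least $1-e^{-2n}$.

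*Step 4: approximation.* Work on the events of Steps 1 and 3, and fix $r$ and its level $\tau$. Draw $k_\tau$ points $v$ independently from $|r|$, and let $Z$ be the average of $\operatorname{sign}(r(v))\bar\psi(w\cdot x_v)$. For each fixed $w$, Hoeffding's inequality and (3) bound the probability of $|Z-\bar X_r|>\tau/4$ by $2e^{-t^2}\le p_\tau/16$. So some $Z\in\mathcal C_\tau$ satisfies

$$(\mathbb P+\mathbb P_m)\big(|Z-\bar X_r|>\tau/4\big)\le p_\tau/8.$$

Then (6) applies to $Z$, and it follows that $\mathbb P_m(\bar X_r\le-\tau/2)\ge p_\tau/4$. Since $\kappa/16\le\tau/4$,

$$\|(-\bar X_r-\kappa/16)_+\|_{L^2(\mathbb P_m)}\ge\tau\sqrt{p_\tau}/8\ge\kappa/(50t).$$

Subtracting (5) completes the proof. $\square$

## B Proofs of Proposition 2, Theorem 1 and Corollary 1

We use two elementary facts. First,

$$|z|\,|\tanh(z+\beta)-\tanh z|\le4|\beta|.\tag{7}$$

This is clear when $|z|\le2|\beta|$. Otherwise the left side is at most $|\beta||z|\operatorname{sech}^2(z/2)\le|\beta|$.

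Second, for any distributions $\bar\pi$ and $P$,

$$\mathrm{TV}(\bar\pi,P)>2\sigma_N(P)\quad\Longrightarrow\quad r=\bar\pi-P\text{ is admissible}.\tag{8}$$

Indeed $r_-\le P$, so $\|r\|_1=2\|r_-\|_1\le2\sqrt N\|r\|_2+2\sigma_N(P)$. The hypothesis says that $2\sigma_N(P)<\|r\|_1/2$.

*Proof of Proposition 2.* By (8), we may assume that $r=\bar\pi-\bar Q$ is admissible and nonzero. Proposition 1 gives an index $j$ with $-X_r(w_j)>\kappa\|r\|_1/16$. Put $z=s\,w_j\cdot x_v$. By (7), the moment condition, and $|z|\le z\tanh z+1$,

$$\mathbb E_Q[z\tanh z]-4b\le\mathbb E_Q[u_jz]\le\mathbb E_\pi[u_jz]+s\rho\eta\le\mathbb E_\pi[z\tanh z]+1+s\rho\eta.$$

That is, $-sX_r(w_j)\le1+4b+s\rho\eta$. The claim follows from $1/\kappa\le C\Gamma\sqrt{ND}$. $\square$

*Proof of Theorem 1.* Apply Proposition 2 to $Q=P\,p_{\theta_0}(\cdot\mid v)$ and $\pi=p_\theta$. The first hypothesis holds by Assumption 1. The second holds because the entries of $u_jx_v$ are coordinates of $T$. The event of Proposition 1 depends only on the $w_j$. $\square$

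*Proof of Corollary 1.* Theorem 1 gives $\mathrm{TV}(\bar p_\theta,P)\le\frac12\min\{\epsilon,1/N\}$. Every data point has mass at least $1/N$, so $\bar p_\theta\ge P/2$. Summing over the support of $P$,

$$\mathrm{KL}(P\|\bar p_\theta)\le\sum_v\frac{P(v)}{\bar p_\theta(v)}\big(P(v)-\bar p_\theta(v)\big)_+\le2\,\mathrm{TV}(\bar p_\theta,P)\le\epsilon.\qquad\square$$

## C Proof of Theorem 2

Put $z_j(v)=s\,w_j\cdot x_v$ and

$$\Lambda(z)=\log\sum_u\exp\Big(\sum_{j\le m}z_ju_j+\langle\theta',T\rangle\Big).$$

By hypothesis, $\langle\theta',T\rangle$ does not involve $v$. The function $\Lambda$ is $\sqrt m$-Lipschitz, and $z(v)\sim\mathcal N(0,s^2nI_m)$ for every $v$. Gaussian concentration and a union bound give, with probability at least $1-e^{-2n}$,

$$\max_v|\Lambda(z(v))-\mathbb E\Lambda|\le sn\sqrt{6m}.\tag{9}$$

Assume (9) and the event of Proposition 1.

*Step 1: reduction to an exact minimizer.* A $\delta$-minimizer $\theta$ of $\Phi_0$ is a $(\delta+\frac\mu2\|\theta-\theta_0\|_2^2)$-minimizer of $\Phi_\mu$. Letting $\mu\downarrow0$, it suffices to treat $\mu>0$.

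Let $\theta_1$ minimize $\Phi_\mu$ and put $\pi=p_{\theta_1}$. Then $\mathbb E_QT-\mathbb E_\pi T=\mu(\theta_1-\theta_0)$, and

$$\Phi_\mu(\theta)-\Phi_\mu(\theta_1)=\mathrm{KL}(\pi\|p_\theta)+\tfrac\mu2\|\theta-\theta_1\|_2^2.$$

By Pinsker's inequality it remains to bound $r=\bar\pi-P$. By (8) we may assume that $r$ is admissible.

*Step 2: an entropy inequality.* Let $\mathcal H$ denote entropy. The Gibbs variational principle gives

$$\mathcal H(Q)+\langle\theta_1,\mathbb E_QT\rangle\le\mathcal H(\pi)+\langle\theta_1,\mathbb E_\pi T\rangle.$$

For any $\theta^*$ we have $\langle\theta^*-\theta_1,\theta_1-\theta_0\rangle\le\frac14\|\theta^*-\theta_0\|_2^2$. Therefore

$$\mathcal H(Q)+\langle\theta^*,\mathbb E_QT\rangle\le\mathcal H(\pi)+\langle\theta^*,\mathbb E_\pi T\rangle+\tfrac\mu4\|\theta^*-\theta_0\|_2^2.\tag{10}$$

Obtain $\theta^*$ from $\theta_0$ by replacing each $sw_j$ with $(1+\alpha_j)sw_j$, where $\alpha_j\ge0$. The left side of (10) equals $\mathcal H(P)+\mathbb E_P\Lambda(z)+\sum_j\alpha_j\mathbb E_Q[u_jz_j]$. By (7), it is at least

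$$\mathbb E_P\Lambda(z)+\sum_j\alpha_j\big(\mathbb E_P[z_j\tanh z_j]-4b\big).$$

Apply the variational principle conditionally on $v$. With $\alpha z$ the coordinatewise product, the right side of (10) is at most

$$D+\mathbb E_{\bar\pi}\Lambda(z+\alpha z)+\tfrac14\sum_j\alpha_j^2.$$

The derivative $\partial_j\Lambda(z')$ is an average of $\tanh(z'_j+\beta)$ over values $|\beta|\le b$. By (7) and $z^2\operatorname{sech}^2z\le1$, for $0\le\lambda\le1$,

$$z_j\,\partial_j\Lambda(z+\lambda\alpha z)\le z_j\tanh((1+\lambda\alpha_j)z_j)+4b\le z_j\tanh z_j+\lambda\alpha_j+4b.$$

Multiply by $\alpha_j$, sum over $j$, and integrate over $\lambda$. Substituting into (10), and using (9) with $\sum_vr(v)=0$, gives

$$\sum_j\big[\alpha_j(-sX_r(w_j)-8b)-\alpha_j^2\big]\le D+sn\sqrt{6m}\,\|r\|_1.$$

*Step 3: conclusion.* Maximizing over $\alpha\ge0$ yields

$$\tfrac14\sum_j(-sX_r(w_j)-8b)_+^2\le D+sn\sqrt{6m}\,\|r\|_1.$$

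If $\|r\|_1\le128b/(s\kappa)$, we are done. Otherwise Proposition 1 bounds the left side from below, and $q=s\sqrt m\,\|r\|_1$ satisfies $q^2\le Ct^2n\kappa^{-2}(1+q)$. Hence $q\le Ct^2n\kappa^{-2}\le C\Gamma ND^2$. $\square$

## D Proofs of Theorem 3 and Proposition 3

*Proof of Theorem 3.* We may assume $d\le2^D$. In the variables $e^{2\theta_1},\dots,e^{2\theta_d}$, the sign of $\bar p_\theta(v)-1/(2N)$ is that of a nonzero polynomial of degree at most $d$. After a small perturbation of $\theta$, none of these signs is zero.

Warren's theorem [22] states that $k\ge d$ polynomials of degree at most $q$ in $d$ variables have at most $(4eqk/d)^d$ strict sign patterns. So there are at most $2^{(D+4)d}$ sets $S_\theta=\{v:\bar p_\theta(v)>1/(2N)\}$.

Suppose $\bar p_\theta$ is within $1/16$ of the uniform law on $S$. Each point of $S\triangle S_\theta$ contributes at least $1/(2N)$ to the $\ell_1$ distance, so $|S\triangle S_\theta|<N/4$. Therefore

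$$2^{ND/2}\le\binom{2^D}{N}\le2^{(D+4)d}\,2^{(D+1)N/4}.$$

This gives $d\ge N(D-1)/(4D+16)\ge N/24$. $\square$

*Proof of Proposition 3.* Let $\Delta=D+2\|\theta_0\|_1$, which bounds $\mathrm{KL}(Q\|p_{\theta_0})=\mathrm{KL}(P\|\bar p_{\theta_0})$. Take $\mu=\eta^2/(8\Delta)$. The minimizer $\theta_1$ of (2) satisfies $\frac\mu2\|\theta_1-\theta_0\|_2^2\le\Delta$. Its moment mismatch is thus $\mu\|\theta_1-\theta_0\|_2\le\eta/2$.

Estimate $\nabla h(\theta_0)$ from $K$ samples. By strong convexity, this moves the minimizer by a vector of mean squared norm at most $d/(\mu^2K)$.

Run $K$ steps of SGD from $\theta_0$ with step sizes $1/(\mu k)$. By induction, every iterate satisfies $\mu\|\theta-\theta_0\|_2\le2\sqrt d$, so the stochastic gradients have squared norm at most $G^2=16d$. By [23, Lemma 1], the mean squared distance to the minimizer is at most $4G^2/(\mu^2K)$. Since $\nabla g$ is $d$-Lipschitz, Markov's inequality shows that $K\ge Cd^3/(\mu^2\eta^2\zeta)$ suffices. $\square$

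## E Proof of Theorem 4

Let $S$ be the support of $P$ and put $R=CNm/\zeta$. With probability at least $1-\zeta$, all entries of the $w_j$ are at most $R$ in absolute value, and $|w_j\cdot x_v|\ge1/R$ for all $j$ and all $v\in S$. On this event $\sum_j|w_j\cdot x_v|\le R^3$ for every $v$.

We give unit $j$ the weights and bias $\gamma_jw_j$, with a gain $\gamma_j\ge s$, and keep the visible biases at zero. Put

$$G(v)=\sum_j\gamma_j|w_j\cdot x_v|,\qquad H=sR^9.$$

We will find gains at most $sR^{11}$ such that, for some constant $c$,

$$G=c+\log P\ \text{ on }S,\qquad G\le c-H/2\ \text{ off }S.\tag{11}$$

Split the units into nearly equal blocks $J_0,\dots,J_K$, where $K=\lceil9\log_{10}R\rceil$. Each block has at least $CNn^3\log^5R$ units. Below, $t$, $A$ and $a_r$ are those of Section A for $\psi=|\cdot|$, that is, for infinite scale.

*Step 1: one block.* Let $e$ be a vector supported on $S$ and independent of the block $J$. Define

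$$G_{J,e}(v)=\frac1{A|J|}\sum_{j\in J}a_{-e}(w_j)\,|w_j\cdot x_v|.$$

By (4) and (3), its mean is a constant plus $e(v)$, up to an error of $\|e\|_2/(40\sqrt N)$. With $y=w\cdot x_v$, (4) also gives, for $k\ge2$,

$$\mathbb E\big(a_{-e}|y|\big)^k\le\tfrac{k!}2\,8n\|e\|_2^2\,\big(2\sqrt{Nn}\,\|e\|_2\big)^{k-2}.$$

We have $|J|\ge CNn(n+\log K)/A^2$. By Bernstein's inequality, $G_{J,e}$ is within $\|e\|_2/(40\sqrt N)$ of its mean at all $v$, except with probability $e^{-2n}/K$. Thus

$$G_{J,e}=\text{const}+e+\text{err},\qquad \|\text{err}\|_\infty\le\|e\|_2/(10\sqrt N).$$

Here the constant is chosen so that err vanishes at one fixed point of $S$. This accounts for a factor two in the bound and makes err computable on $S$.

*Step 2: iteration.* On $J_0$ set $\gamma_j=sR^5$, and let $G_0\le sR^8$ be the contribution of this block. Put $e_1=H+\log P-G_0$ on $S$ and $e_1=0$ elsewhere. Then $\|e_1\|_2\le H\sqrt N$.

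For $l=1,\dots,K$, set

$$\gamma_j=s+\frac{a_{-e_l}(w_j)}{A|J_l|}\qquad(j\in J_l),$$

and let $e_{l+1}$ be minus the resulting err, restricted to $S$. Each $e_l$ depends only on earlier blocks, and $\|e_{l+1}\|_2\le\|e_l\|_2/10$. The errors telescope on $S$. So, for some constant $c'$,

$$|G-c'-H-\log P|\le2sR^3\ \text{ on }S,\qquad G\le c'+H/9+2sR^8\ \text{ off }S.$$

*Step 3: exact correction.* Apply Proposition 1 to $J_0$. It shows that the map $r\mapsto(X_r(w_j))_{j\in J_0}$, on zero-sum vectors supported on $S$, has all singular values at least one.

The residual on $S$ has Euclidean norm at most $sR^4$. A linear solve therefore cancels it, up to a constant, by changing the gains in $J_0$ by at most $sR^4$. These gains remain at least $s$, and $G$ changes by at most $sR^7$ everywhere. This proves (11).

*Step 4: the divergence.* The function $F(v)=\sum_j\log(2\cosh(\gamma_jw_j\cdot x_v))$ satisfies $G\le F\le G+m$ everywhere, and $F\le G+me^{-2s/R}$ on $S$. By (11),

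$$\mathrm{KL}(P\|\bar p_\theta)\le me^{-2s/R}+2^De^{m-H/2}.$$

Given $v\in S$, put $y=w_j\cdot x_v$. The divergence from the old to the new conditional law of $u_j$ is

$$\log\cosh(\gamma_jy)-\log\cosh(sy)-(\gamma_j-s)y\tanh(sy)\le2\gamma_j|y|e^{-2s/R}.$$

By the chain rule, $\mathrm{KL}(Q\|p_\theta)\le sR^{15}e^{-2s/R}+2^De^{m-H/2}\le\delta$.

The computation uses the one-dimensional integral $A$, the $Nm$ products $w_j\cdot x_v$ for $v\in S$, elementary functions of these, and one linear system. $\square$

## F Proof of Theorem 5

For $\ell<L$, write the initial weights as $s_\ell W^\ell$. For the data point $v_i$, define codes by $c_i^0=v_i$ and $c_i^\ell=\operatorname{sign}(W^\ell c_i^{\ell-1})$. Let $P_\ell$ be the empirical law of the $c_i^\ell$, and put $R=CNU/\zeta$.

With probability at least $1-\zeta$, the following hold for all $i$ and all $1\le\ell<L$.

1. Every standard Gaussian in the initialization has absolute value at most $R$.
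2. Every coordinate of $W^\ell c_i^{\ell-1}$ has absolute value at least $1/R$.
3. For every coordinate $k$, $(c_i^{\ell-1})_k\,(W^{\ell\top}c_i^\ell)_k\ge1$.

The first two follow from union bounds. For the third, condition on $c_i^{\ell-1}$. The expression is then a sum of $m_\ell$ independent terms with mean $\sqrt{2/(\pi m_{\ell-1})}$ and bounded sub-Gaussian norm. It falls below half its mean with probability at most $e^{-m_\ell/(Cm_{\ell-1})}$, and the width condition permits a union bound.

We also assume the event of Proposition 1 for the top layer, with $u^{L-1}$ in the role of $v$. This fails with probability at most $e^{-D}$.

*Step 1: the E-step follows the codes.* Suppose that $u^{\ell-1}=c_i^{\ell-1}$, where $1\le\ell<L$. Each unit of layer $\ell$ receives a field of size at least $s_\ell/R$ from below. From above it receives at most $s_{\ell+1}RU\le s_\ell/(2R)$. Given all other units, it therefore disagrees with its code with probability at most $e^{-B/R}$. So under $Q$, all layers below $L$ equal the codes of the data point, except with probability $Ue^{-B/R}\le1/B$.

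*Step 2: the top layer.* Let $\pi=p_\theta$, and let $\epsilon_\ell$ be the total variation distance between $P_\ell$ and the law of $u^\ell$ under $\pi$. Apply Proposition 2 to the top two layers, with $b=0$, $s=B$ and $\eta=1/B$. By Step 1, the law of $u^{L-1}$ under $Q$ is within $1/B$ of $P_{L-1}$ and has $\sigma_N\le1/B$. Hence $\epsilon_{L-1}\le R^C/B$.

*Step 3: descent.* For $1\le\ell<L$, put

$$V=\|W^{\ell\top}u^\ell\|_1-\langle u^\ell,W^\ell u^{\ell-1}\rangle\in[0,2RU^2].$$

By property 3, $V=0$ on the pairs $(c_i^{\ell-1},c_i^\ell)$. Also $V\ge2$ whenever $u^\ell=c_i^\ell$ and $u^{\ell-1}\ne c_i^{\ell-1}$.

Step 1 gives $\mathbb E_QV\le2RU^2/B$. The first term of $V$ depends only on $u^\ell$, whose laws under $\pi$ and $Q$ are within $\epsilon_\ell+1/B$. The second term is linear in $T$, so its means under $\pi$ and $Q$ differ by at most $RU/B$. Hence

$$\mathbb E_\pi V\le R^C(\epsilon_\ell+1/B).$$

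The map $u^\ell\mapsto\operatorname{sign}(W^{\ell\top}u^\ell)$ carries $P_\ell$ to $P_{\ell-1}$. Under $\pi$, its value differs from $u^{\ell-1}$ with probability at most $\epsilon_\ell+\frac12\mathbb E_\pi V$. Therefore

$$\epsilon_{\ell-1}\le2\epsilon_\ell+\tfrac12\mathbb E_\pi V\le R^C(\epsilon_\ell+1/B).$$

Iterating down to the visible layer gives $\mathrm{TV}(\bar p_\theta,P)\le R^{CL}/B$. This is at most $\epsilon$ when the constant in the hypothesis on $B$ is large enough. $\square$
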